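# Exact penalization of incompressibility for unsteady three-dimensional Bingham and Navier–Stokes flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L^1$ penalization of $\operatorname{div}u$ was proposed for steady Bingham flows as a way to enforce incompressibility with a finite parameter $\sigma$. We ask what it does to a three-dimensional flow with inertia. With the convective term in rotational form, we prove that the penalized problem has a unique global strong solution for every $\sigma$ and for data of any size. For a Newtonian fluid, this solution solves the incompressible Navier–Stokes equations exactly, outside $O(\sigma^{1/2})$ time intervals of length $1/\sigma$. For a Bingham fluid, the divergence decays faster than any power of $1/\sigma$ outside a set of times of measure $O(\sigma^{-1/2})$, and an $L^{6/5}$ penalty is exact outside a smaller set. As $\sigma\to\infty$ we obtain weak solutions of the constrained problem, which are suitable in the Newtonian case.

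## 1. Introduction

Two kinds of approximation are common for unsteady incompressible flows in three dimensions. The first relaxes the constraint. Its prototype is Temam's quadratic penalization [22], which has global weak solutions. We know of no uniqueness or regularity theorem for it with general large data; see [20] for the difficulty and [1] for a version with hyperviscosity. The second kind keeps the constraint and gains regularity by altering the momentum balance, for example by cutting off the convective term [6] or by raising the viscosity above a critical strain rate [3].

For steady Bingham flows, González-Andrade, López-Ordóñez and Merino [12] proposed another relaxation: the term $\sigma\|\operatorname{div}u\|_{L^1}$ is added to the energy. This penalty can be exact for finite $\sigma$. Its multiplier, which replaces the pressure, is bounded pointwise by $\sigma$. The gradient flow of the penalty alone was studied in [4], and pointwise constraints on the pressure appear in steady Stokes models of cavitation [13]. None of these problems contains convection.

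In this paper we add inertia to the functional of [12] and ask two questions. Can the penalized flow become singular? For how long can it fail to be incompressible? We write the convective term as $\operatorname{curl}u\times u$, so that the multiplier replaces the Bernoulli head $p+|u|^2/2$.

The first answer is no: the problem is globally well posed for every $\sigma$ and every yield stress (Theorem 1), with no cut-off of the nonlinearity. The second answer is that incompressibility fails only briefly. For a Newtonian fluid it holds exactly outside $O(\sigma^{1/2})$ intervals of length $1/\sigma$, with a constant that depends on the initial velocity only through its energy (Theorem 2). Theorems 2 and 3 give the counterparts for Bingham fluids.

For compatible data, the exceptional intervals disappear for large $\sigma$ if and only if the Navier–Stokes solution stays regular (Corollary 1). Blow-up of a forced flow started from rest has been announced in [19]. We do not use that result. In any such event the penalized flow gives a well-posed continuation, and its limits satisfy the local energy inequality (Theorem 4).

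The closest earlier work is that of Larios [17]. He used the pointwise orthogonality of $\operatorname{curl}u\times u$ and $u$ to prove global well-posedness for a rotational Burgers equation, which has no pressure. Testing the Lamé operator with $|u|^2u$ is a device from compressible flow [15]. Bounds on the pressure or the head are known regularity *criteria* for the Navier–Stokes equations [2, 21]; here the penalty enforces such a bound. The selection of good time intervals follows Leray [18] and Foias, Guillopé and Temam [8]. The main additional step is to prove that the constraint is recovered exactly on those intervals, up to a no-slip boundary.

Section 2 formulates the problem and gives estimates that are uniform in $\sigma$. Section 3 proves global well-posedness, Section 4 treats exactness, and Section 5 treats the limit $\sigma\to\infty$. Two technical proofs are in the Appendix.

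### 1.1. Preliminaries

Let $\Omega\subset\mathbb R^3$ be a bounded domain with smooth boundary. We write $\|\cdot\|_m$ for the $L^m(\Omega)$ norm, $\|\cdot\|=\|\cdot\|_2$, and $(\cdot,\cdot)$ for the integral of a product. Spaces of vector fields are in boldface. We set $V=\{v\in\mathbf H_0^1:\operatorname{div}v=0\}$, and $\mathbb P$ is the Leray projection. The symmetric gradient $\mathcal Ev=\frac12(\nabla v+\nabla v^\top)$ satisfies
$$2(\mathcal Eu,\mathcal Ev)=(\nabla u,\nabla v)+(\operatorname{div}u,\operatorname{div}v),\qquad u,v\in\mathbf H_0^1.\tag{1}$$

We fix a viscosity $\mu>0$ and a force $f\in C^1([0,\infty);\mathbf L^6)$ with $f$ and $f'$ bounded. Unless stated otherwise, constants $C$ depend only on $\Omega$, $\mu$ and these two bounds. Constants $C_m$ may also depend on an exponent $m$.

The *Stokes solution* with force $F$ is the pair $(w,q)$ such that $-\mu\Delta w+\nabla q=F$, $\operatorname{div}w=0$, $w|_{\partial\Omega}=0$ and $\int_\Omega q=0$. For $1<m<\infty$, [9, Th. IV.6.1] gives
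$$\|\nabla w\|_m+\|q\|_m\le C_m\|F\|_{W^{-1,m}},\qquad \|w\|_{W^{2,m}}+\|q\|_{W^{1,m}}\le C_m\|F\|_m.\tag{2}$$
By Sobolev's inequality and $\|h\|_\infty^2\le C\|h\|_6\|h\|_{W^{1,6}}$, the function $h=|\nabla w|+|q|$ therefore satisfies
$$\|h\|_3\le C\|F\|_{3/2},\qquad \|h\|_6\le C\|F\|,\qquad \|h\|_\infty^2\le C\|F\|\,\|F\|_6.\tag{3}$$

## 2. The constrained evolution problem and its exact penalization

Let $g\ge0$ be the yield parameter and $0<\beta\le\infty$ the Huber parameter. Set $\Psi(A)=\frac\beta2|A|^2$ if $|A|<g/\beta$, and $\Psi(A)=g|A|-\frac{g^2}{2\beta}$ otherwise. The case $\beta=\infty$ is the Bingham fluid, and $g=0$ is the Newtonian fluid. We use only that $\Psi$ is convex, even and $g$-Lipschitz, with $\Psi(0)=0$. Without their load term, the functionals of [12] are
$$J(v)=\mu\|\mathcal Ev\|^2+\int_\Omega\Psi(\mathcal Ev)\,dx,\qquad J_\sigma(v)=J(v)+\sigma\|\operatorname{div}v\|_1 .$$
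Both are at least $\frac\mu2\|\nabla v\|^2$.

Put $N(u)=\operatorname{curl}u\times u=(u\cdot\nabla)u-\nabla|u|^2/2$. The constrained problem [7] is to find $u(t)\in V$ such that
$$(u'+N(u)-f,\,v-u)+J(v)-J(u)\ge0\qquad\forall v\in V.\tag{B}$$
Its exact penalization is to find $u(t)\in\mathbf H_0^1$ such that
$$(u'+N(u)-f,\,v-u)+J_\sigma(v)-J_\sigma(u)\ge0\qquad\forall v\in\mathbf H^1_0.\tag{EP}$$
A *strong solution* on a compact interval $I$ is a function in $L^\infty(I;\mathbf H_0^1)\cap H^1(I;\mathbf L^2)$ that satisfies the inequality for almost every $t$. A divergence-free solution of (EP) solves (B).

By subdifferential calculus in $L^2(I;\mathbf H^1_0)$, problem (EP) is equivalent to the existence of measurable $S\in\partial\Psi(\mathcal Eu)$ and $P$ such that
$$u'+N(u)-\operatorname{div}(2\mu\mathcal Eu+S)+\nabla P=f,\tag{4}$$
$$|S|\le g,\qquad |P|\le\sigma,\qquad P\operatorname{div}u=-\sigma|\operatorname{div}u|.\tag{5}$$
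Whatever the divergences of the fields, the following identities hold pointwise, with $w=u_1-u_2$:
$$N(u)\cdot u=0,\qquad (N(u_1)-N(u_2))\cdot w=(\operatorname{curl}w\times u_2)\cdot w.\tag{6}$$

**Remark 1.** In [12, Th. 1], exactness of the steady problem for large $\sigma$ is stated without a hypothesis on the pressure. By (5), it requires a bounded pressure. It fails, for instance, when $\beta<\infty$ and the force is the gradient of an unbounded $H^1$ function. We do not use that theorem.

Given $T>0$ and an initial velocity $u_0$, we write $K=1+T+\|u_0\|^2$.

**Lemma 1.** *A strong solution of (EP) on $[0,T]$ satisfies*
$$\sup_{[0,T]}\|u\|^2+\int_0^TJ_\sigma(u)\,dt\le CK.\tag{7}$$
*If $u_1,u_2$ are strong solutions with forces $f_1,f_2$, then $w=u_1-u_2$ satisfies*
$$\frac d{dt}\|w\|^2+\mu\|\nabla w\|^2\le C\|u_2\|_4^8\|w\|^2+C\|f_1-f_2\|^2.\tag{8}$$
*In particular, strong solutions are unique.*

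*Proof.* Taking $v=0$ gives $(u',u)+J_\sigma(u)\le(f,u)\le C+\frac12J_\sigma(u)$, and (7) follows. Next, test the difference of the two equations (4) with $w$. The terms containing $S$ and $P$ are nonnegative by monotonicity. By (6), the convective term is bounded by
$$C\|\nabla w\|\,\|u_2\|_4\|w\|_4\le C\|u_2\|_4\|w\|^{1/4}\|\nabla w\|^{7/4}.$$
Young's inequality gives (8). ∎

The next lemma differentiates the equation in time, as in [16]. It uses no elliptic regularity, so its constants do not depend on $\sigma$, $g$ or $\beta$. The proof is in the Appendix.

**Lemma 2.** *There is $\kappa\in(0,1]$, with the same dependence as $C$, such that the following holds. Let $t_0\ge0$, $u_0\in\mathbf H_0^1$ and $A_0\ge1+J_\sigma(u_0)$. Then (EP) has a strong solution on $I=[t_0,t_0+\kappa A_0^{-2}]$ with $u(t_0)=u_0$, and*
$$1+J_\sigma(u)+\frac{t-t_0}2\|u'\|^2\le2A_0\ \text{ a.e. in } I,\qquad \int_I(t-t_0)\|\nabla u'\|^2dt\le CA_0.\tag{9}$$
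*The same holds for (B) when $u_0\in V$.*

## 3. Global well-posedness

**Theorem 1.** *For every $\sigma>0$ and $u_0\in\mathbf H_0^1$, problem (EP) has a unique solution $u_\sigma$ that starts from $u_0$ and is strong on every interval $[0,T]$. It satisfies*
$$\sup_{[0,T]}\|u_\sigma\|_4^4\le C\big(\|u_0\|_4^4+T^4+(g+\sigma)^2TK\big),\tag{10}$$
*and depends continuously on the data according to (8).*

*Proof.* We first prove (10) for any strong solution $u$ on $[0,T]$. Fix $M>0$, and set $\rho=\min(|u|,M)$ and $v=\rho^2u$. Then $v\in\mathbf H_0^1$ and $|\nabla v|\le3\rho^2|\nabla u|$. Moreover $(u',v)=y'$, where
$$y=\int_\Omega\int_0^{|u|}s\min(s,M)^2\,ds\,dx\ge\tfrac14\|\rho u\|^2 .$$

We test (4) with $v$. The convective term vanishes by (6). For the viscous term we use (1), and write $d=\operatorname{div}u$ and $\xi=\nabla|u|^2/2$. On the set $\{|u|<M\}$,
$$\begin{aligned}\nabla u:\nabla v+d\operatorname{div}v&=|u|^2|\nabla u|^2+2|\xi|^2+|u|^2d^2+2d\,u\cdot\xi\\&=|u|^2|\nabla u|^2+|\xi|^2+|du+\xi|^2.\end{aligned}\tag{11}$$
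Almost everywhere on the complement, the left side equals $M^2(|\nabla u|^2+d^2)$. Hence the viscous term is at least $\mu\|\rho\nabla u\|^2$.

Also $|(f,v)|\le\|f\|_4\|\rho\|_4\|\rho u\|\le Cy^{3/4}$. Young's inequality now gives
$$y'\le C\|\rho S\|^2+C\|\rho P\|^2+Cy^{3/4}.\tag{12}$$
By (5) and (7), the first two terms are at most $C(g+\sigma)^2K$. Therefore
$$\sup y\le\tfrac14\|u_0\|_4^4+C(g+\sigma)^2TK+CT(\sup y)^{3/4}.$$
We absorb the last term and let $M\to\infty$ to obtain (10).

By Lemmas 1 and 2 there is a unique maximal solution, defined on some $[0,T^*)$. Suppose that $T^*<\infty$. Then $\|u\|_4$ is bounded on $[0,T^*)$ by (10). Choose $s\in(0,T^*)$ at which $u$ is differentiable in $\mathbf L^2$, and apply (8) to $u(\cdot+h)$ and $u$, starting at time $s$. Gronwall's lemma, division by $h^2$ and the limit $h\to0$ show that $u'\in L^\infty(s,T^*;\mathbf L^2)$.

Since $J_\sigma(u)\le(f-u',u)$, the function $J_\sigma(u)$ is essentially bounded on $(s,T^*)$. Lemma 2 then extends $u$ beyond $T^*$, a contradiction. ∎

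**Remark 2.** The proof uses no regularity of $\partial\Omega$, but it does depend on the choice of penalty. The quadratic penalty $\frac\nu2\|\operatorname{div}u\|^2$ would add $\frac\nu\mu(|du+\xi|^2-|\xi|^2)$ to (11), which destroys positivity for large $\nu$. The exact penalty contributes only a bounded stress, however large $\sigma$ is.

## 4. Recovering the incompressibility condition

### 4.1. The problem at a fixed time

At almost every time, (4) is a steady equation with force $F=f-u'$. Let $(w,q)$ be the Stokes solution with force $F-N(u)+\operatorname{div}S$. Subtracting the two equations and testing with $u-w$, we obtain
$$\mu\|\nabla(u-w)\|^2+\mu\|\operatorname{div}u\|^2=(P-q,\operatorname{div}u).\tag{13}$$
If $|q|\le\sigma$, then (5) forces $\operatorname{div}u=0$. However, Lemma 2 controls $N(u)$ only in $\mathbf L^{3/2}$, which does not give a bounded $q$. We overcome this by truncating the vorticity at the level $\sigma$.

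**Lemma 3.** *There is $\varepsilon=\varepsilon(\Omega,\mu)>0$ with the following property. Let $u\in\mathbf H_0^1$ and $F\in\mathbf L^6$ satisfy $N(u)-\operatorname{div}(2\mu\mathcal Eu+S)+\nabla P=F$ and (5). Assume that*
$$\|\nabla u\|^4\le\varepsilon\sigma,\qquad\|F\|\,\|F\|_6\le\varepsilon\sigma^2 .$$
*Then $\|\operatorname{div}u\|^2\le C_m\,g^m\sigma^{2-m}$ for every $m\in[2,\infty)$. If $g=0$, then $u\in V\cap\mathbf H^2$.*

*Proof.* Write $\operatorname{curl}u=a+b$, where $b=\operatorname{curl}u$ on $\{|\operatorname{curl}u|>\sigma\}$ and $b=0$ elsewhere. Then $(w,q)$ is the sum of the Stokes solutions $(w_i,q_i)$ with forces
$$F_1=F-a\times u,\qquad F_2=-b\times u,\qquad F_3=\operatorname{div}S .$$
Set $R_i=|\operatorname{curl}w_i|+|q_i|$. Since $|a|\le\sigma$,
$$\|a\times u\|_6\le C\sigma\|\nabla u\|,\qquad \|a\times u\|\le\|a\|_3\|u\|_6\le C\sigma^{1/3}\|\nabla u\|^{5/3}.$$
We apply the last estimate in (3) separately to $F$ and to $a\times u$. For small $\varepsilon$ this gives
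$$\|R_1\|_\infty\le C(\varepsilon^{1/2}+\varepsilon^{1/3})\sigma\le\sigma/4 .$$
From (2) and (3) we also have $\|R_2\|_3\le C\|\nabla u\|\,\|b\|$ and $\|R_3\|_m\le C_mg$.

Let $R=(R_2-\sigma/8)_++(R_3-\sigma/8)_+$, so that $|\operatorname{curl}w|+|q|\le\sigma/2+R$. By (5), the right side of (13) is at most $(R,|\operatorname{div}u|)$. Hence
$$\|\nabla(u-w)\|+\|\operatorname{div}u\|\le C\|R\|.$$
Where $b\ne0$ we have $\sigma<|b|$, and so $|b|\le|\operatorname{curl}(u-w)|+|b|/2+R$. It follows that $\|b\|\le C\|R\|$.

Since also $\|b\|\le C\|\nabla u\|$, we conclude that
$$\begin{aligned}\|R\|^2&\le C\sigma^{-1}\|R_2\|_3^3+C_m\sigma^{2-m}\|R_3\|_m^m\\&\le C\sigma^{-1}\|\nabla u\|^4\|b\|^2+C_mg^m\sigma^{2-m}\\&\le C\varepsilon\|R\|^2+C_mg^m\sigma^{2-m}.\end{aligned}$$
The estimate follows when $C\varepsilon\le1/2$. If $g=0$, then $R=0$, so $b=0$ and $u=w=w_1\in V\cap\mathbf H^2$. ∎

### 4.2. Exactness outside a small set of times

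Lemma 3 will apply at most times. For $g=0$, the next lemma lets us pass from a single such time to a whole interval. Its proof is in the Appendix.

**Lemma 4.** *Let $g=0$, and let $v$ be a strong solution of (B) on $[t_1,t_2]$. Assume that $v(t_1)\in\mathbf H^2$ and that*
$$z_0:=\mathbb P\big(f+\mu\Delta v-N(v)\big)(t_1)\quad\text{belongs to }V.$$
*Let $L\ge1$ satisfy $\sup\|\nabla v\|^4\le L$ and $\|z_0\|^2\le L^{3/2}$. Then the mean-zero head $q$, defined by $v'+N(v)-\mu\Delta v+\nabla q=f$, satisfies*
$$\|q(t)\|_\infty^4\le CL^{3/2}\big(L^{5/2}+\|\nabla z_0\|^2\big)\quad\text{for a.e. }t\in[t_1,t_2].$$
*Here $C$ also depends on an upper bound for $L(t_2-t_1)$.*

We now select the intervals on which little energy is dissipated. Let $u=u_\sigma$, $\lambda\ge1$ and $0<\delta\le(\kappa/8)^{1/2}$. Put
$$I_j=\Big[\frac j\lambda,\frac{j+1}\lambda\Big],\qquad A_j=\lambda\int_{I_j}\big(1+J_\sigma(u)\big)\,dt .$$
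An index $0\le j\le\lambda T$ is *good* if $A_j\le\delta\lambda^{1/2}$, and *bad* otherwise.

**Lemma 5.** *We have $\sum_{j\le\lambda T}A_j\le CK\lambda$, so at most $CK\lambda^{1/2}/\delta$ indices are bad. If $j$ is good, then $\int_{I_{j+2}}\|\nabla u'\|^2dt\le CA_j\lambda$ and, almost everywhere in $I_{j+2}$,*
$$1+J_\sigma(u)\le2\delta\lambda^{1/2},\qquad\|f\|^2+\|u'\|^2\le C\delta\lambda^{3/2}.\tag{14}$$

*Proof.* The first claim is (7) on $[0,T+1]$. If $j$ is good, choose $t_0\in I_j$ with $1+J_\sigma(u(t_0))\le A_j$. By uniqueness, (9) holds for $u$ with $A_j$ in place of $A_0$, on an interval of length $\kappa A_j^{-2}\ge8/\lambda$. On $I_{j+2}$ we have $1/\lambda\le t-t_0\le3/\lambda$, which gives the bounds on $u$. The bound on $f$ follows from $1\le A_j\le\delta\lambda^{1/2}$. ∎

**Theorem 2.** *Let $u_0\in\mathbf H_0^1$, $T>0$ and $\sigma\ge1$.*

*(i) For all $g$ and $\beta$ there is a set $Z\subset[0,T]$ with $|Z|\le CK\sigma^{-1/2}$ such that*
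$$\|\operatorname{div}u_\sigma(t)\|^2\le C_m\,g^m\sigma^{2-m}\qquad\text{for all }t\in[0,T]\setminus Z\text{ and }m\in[2,\infty).$$

*(ii) If $g=0$, the set $\{t\in[0,T]:\operatorname{div}u_\sigma(t)\ne0\}$ is covered by at most $CK\sigma^{1/2}$ intervals of length $1/\sigma$. Outside these intervals, $u_\sigma$ is a strong solution of the incompressible Navier–Stokes equations.*

*Proof.* We use Lemma 5 with $\lambda=\sigma$. The number $\delta$ will be fixed small, with the same dependence as $C$.

(i) For good $j$, let $Z_j=\{t\in I_{j+2}:\|\nabla u'(t)\|^2>\sigma^{5/2}\}$. Chebyshev's inequality gives
$$|Z_j|\le CA_j\sigma^{-3/2}\le C\delta/\sigma.\tag{15}$$
At almost every time in $I_{j+2}\setminus Z_j$, the function $F=f-u'$ satisfies $\|F\|_6\le C\sigma^{5/4}$. Together with (14), this yields
$$\|\nabla u\|^4\le C\delta^2\sigma,\qquad\|F\|\,\|F\|_6\le C\delta^{1/2}\sigma^2 .$$
For small $\delta$, Lemma 3 applies at these times.

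Up to a null set, the remaining times lie in $I_0\cup I_1$, in some $I_{j+2}$ with $j$ bad, or in some $Z_j$. By Lemma 5 and the first inequality in (15), their total measure is at most $CK\sigma^{-1/2}$.

(ii) It suffices to show that $\operatorname{div}u=0$ throughout $I_{j+3}$ whenever $j$ is good. By (9), $u$ is absolutely continuous on $I_{j+2}$ with values in $\mathbf H_0^1$. Let $G$ be the set of times in $I_{j+2}\setminus Z_j$ at which $u$ is differentiable in $\mathbf H_0^1$ and (4), (5) and (14) hold. By (15), $G$ has positive measure for small $\delta$. By Lemma 3, $u(t)\in V\cap\mathbf H^2$ for every $t\in G$.

Choose $t_1\in G$ that is an accumulation point of $G$. Difference quotients along $G$ show that $u'(t_1)\in V$. Equation (4) then gives
$$u'(t_1)=\mathbb P\big(f+\mu\Delta u-N(u)\big)(t_1).$$

Let $v$ be the solution of (B) with $v(t_1)=u(t_1)$, given by Lemma 2 with $A_0=2\delta\sigma^{1/2}$. It exists on $[t_1,t_1+2/\sigma]$, which contains $I_{j+3}$, and there $\|\nabla v\|^4\le C\delta^2\sigma$.

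By (14) and $\delta^2\sigma\ge1$, Lemma 4 applies with $z_0=u'(t_1)$ and $L=C\delta^{2/3}\sigma$. For small $\delta$ we have $2L/\sigma\le1$, so its constant does not depend on $\delta$. Since $\|\nabla z_0\|^2\le\sigma^{5/2}$, the head of $v$ satisfies
$$\|q\|_\infty^4\le C\delta\sigma^4\le\sigma^4 .$$
Thus $v$ and $P=q$ satisfy (4) and (5), so $v$ solves (EP). By Lemma 1, $u=v$ on $[t_1,t_1+2/\sigma]$. ∎

**Corollary 1.** *Let $g=0$ and $u_0\in V\cap\mathbf H^2$, and assume that $\mathbb P(f(0)+\mu\Delta u_0-N(u_0))\in V$. (This holds, for example, if $u_0=0$ and $f(0)=0$.) Then $\operatorname{div}u_\sigma=0$ on $[0,T]$ for some $\sigma$ if and only if the Navier–Stokes equations have a strong solution $(v,p)$ on $[0,T]$ with these data. In that case, $u_\sigma=v$ on $[0,T]$ exactly when*
$$\sigma\ge\sigma_0:=\tfrac12\operatorname*{ess\,sup}_{0<t<T}\ \operatorname*{osc}_\Omega\big(p+\tfrac12|v|^2\big),$$
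*and $\sigma_0$ is finite.*

*Proof.* A divergence-free $u_\sigma$ is a strong solution of (B). Conversely, a strong solution $v$ has bounded head by Lemma 4. By (4) and (5), it solves (EP) if and only if adding a function of time brings its head into $[-\sigma,\sigma]$. This means $\sigma\ge\sigma_0$, and Lemma 1 completes the proof. ∎

### 4.3. Exactness for Bingham fluids

For $g>0$, the estimates (2) place the pressure generated by $S$ in every $L^m$ with $m<\infty$, but not in $L^\infty$. This is why Theorem 2(i) stops short of exactness. A slightly stronger norm removes the obstacle.

**Theorem 3.** *Replace the penalty in $J_\sigma$ by $\sigma\|\operatorname{div}v\|_{6/5}$. For all $g$, $\beta$, $\sigma$ and $u_0\in\mathbf H_0^1$, problem (EP) still has a unique global strong solution. If $\sigma\ge C(1+g)$, this solution is divergence free, and solves (B), on $[0,T]$ outside at most $CK\sigma^{2/3}$ intervals of length $\sigma^{-4/3}$.*

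*Proof.* The conditions on $P$ in (5) become $\|P\|_6\le\sigma$ and $(P,\operatorname{div}u)=-\sigma\|\operatorname{div}u\|_{6/5}$. Lemmas 1, 2 and 5 use only that the penalty is a continuous seminorm, so they remain valid. In (12) we now have $\|\rho P\|^2\le\sigma^2\|\rho\|_3^2\le C\sigma^2y^{1/2}$. This again bounds $\|u\|_4$ on bounded time intervals, and the rest of the proof of Theorem 1 is unchanged.

Apply Lemma 5 with $\lambda=\sigma^{4/3}$, and let $j$ be good. At almost every time in $I_{j+2}$,
$$\|\nabla u\|^2\le C\delta\sigma^{2/3},\qquad\|f-u'\|\le C\delta^{1/2}\sigma .$$
We read (4) as a Dirichlet problem for the Lamé operator $-\mu\Delta-\mu\nabla\operatorname{div}$. Its inverse maps $\mathbf W^{-1,m}$ boundedly into $\mathbf W_0^{1,m}$ for $2\le m<\infty$ [10, Ch. 7].

Since $N(u)\in\mathbf L^{3/2}\subset\mathbf W^{-1,3}$, we first get $\nabla u\in L^3$. Hence $N(u)\in\mathbf L^2\subset\mathbf W^{-1,6}$ and $\|\nabla u\|_6\le C(\sigma+\|N(u)\|)$. Consequently
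$$\|N(u)\|^2\le C\|\nabla u\|^3\|\nabla u\|_6\le C\delta^{3/2}\sigma\big(\sigma+\|N(u)\|\big),$$
so $\|N(u)\|\le C\delta^{3/4}\sigma$.

By (2) and (3), the function $q$ in (13) satisfies $\|q\|_6\le C(\delta^{1/2}\sigma+g)\le\sigma$, provided $\delta$ is small and $\sigma\ge C(1+g)$. The right side of (13) is then nonpositive. Thus $\operatorname{div}u=0$ almost everywhere in $I_{j+2}$, and everywhere in $I_{j+2}$ by continuity in $\mathbf L^2$. Lemma 5 counts the remaining intervals. ∎

## 5. Convergence analysis

We return to the $L^1$ penalty and let $\sigma\to\infty$. The delicate point is the local energy inequality of [5], because we have no bound on $P_\sigma$ that is uniform in $\sigma$. We split the pressure with the Stokes operator, in the manner of Wolf [24]. The uncontrolled part of the energy flux will be absorbed by the dissipation of the penalty, with constant exactly one.

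**Theorem 4.** *Let $u_0\in V$. Every sequence $\sigma\to\infty$ has a subsequence along which $u_\sigma\to u$ strongly in $L^4(0,T;\mathbf L^2)$ and weakly in $L^2(0,T;\mathbf H_0^1)$. The limit lies in $L^\infty(0,T;\mathbf L^2)\cap L^2(0,T;V)$. It is a weak solution of (B): for almost every $t$ and all $v\in C^1([0,T];V)$,*
$$\tfrac12\|(u-v)(t)\|^2+\int_0^tJ(u)\le\tfrac12\|u_0-v(0)\|^2+\int_0^t\big[J(v)+(v'-f,v-u)+(N(u),v)\big].\tag{16}$$
*If $g=0$, then $u$ is a suitable Leray–Hopf solution. That is, with $P=p+|u|^2/2$, it also satisfies*
$$\mu\iint|\nabla u|^2\varphi\le\iint\Big[\tfrac12|u|^2(\partial_t\varphi+\mu\Delta\varphi)+Pu\cdot\nabla\varphi+f\cdot u\,\varphi\Big]\tag{17}$$
*for all nonnegative $\varphi\in C_c^\infty(\Omega\times(0,T))$.*

*Proof. Step 1: compactness.* Put $d_\sigma=\operatorname{div}u_\sigma$. By (7), $u_\sigma$ is bounded in $L^\infty\mathbf L^2\cap L^2\mathbf H_0^1$ and $d_\sigma\to0$ in $L^1L^1$. Hence $N(u_\sigma)$ is bounded in $L^{4/3}\mathbf L^{6/5}$.

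It follows that $\mathbb Pu_\sigma$ is bounded in $L^2\mathbf H^1$, with time derivative bounded in $L^{4/3}V^*$. By the Aubin–Lions lemma it is precompact in $L^2\mathbf L^2$. The gradient part satisfies
$$\|u_\sigma-\mathbb Pu_\sigma\|\le C\|d_\sigma\|_{6/5}\le C\|d_\sigma\|_1^{2/3}\|d_\sigma\|^{1/3},$$
which tends to zero in $L^1(0,T)$. With the bound in $L^\infty\mathbf L^2$, this gives the stated convergences, and $N(u_\sigma)\rightharpoonup N(u)$ in $L^{4/3}\mathbf L^{6/5}$.

Each $u_\sigma$ satisfies (16), by (EP) and (6). Lower semicontinuity gives (16) for $u$.

From now on $g=0$. Passing to the limit in (4) against divergence-free fields, and taking $v=0$ in (16), shows that $u$ is a Leray–Hopf solution. It solves the unsteady Stokes system with force $f-N(u)\in L^{4/3}\mathbf L^{6/5}$ and initial value in $V$. Maximal regularity [11] gives $u',\nabla P\in L^{4/3}\mathbf L^{6/5}$, so we may take $P\in L^{4/3}L^2$.

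*Step 2: reduction.* A distribution is nonnegative if its mollifications are. It is therefore enough to prove (17) for $\varphi=\zeta(t)\chi(|x-x_0|)$, where $\zeta\ge0$ and $\chi$ is smooth, nonincreasing and constant near zero. The support of $\chi(|x-x_0|)$ is a ball contained in $\Omega$. We take $x_0=0$, write $\chi$ also for $\chi(|x|)$, and set $\eta=-\chi'\ge0$.

Testing (4) with $\varphi u_\sigma$ gives
$$\iint\varphi\big(\mu|\nabla u_\sigma|^2+\mu d_\sigma^2+\sigma|d_\sigma|\big)=\iint\Big[\tfrac12|u_\sigma|^2(\partial_t\varphi+\mu\Delta\varphi)+(P_\sigma-\mu d_\sigma)u_\sigma\cdot\nabla\varphi+f\cdot u_\sigma\varphi\Big].$$
Since $d_\sigma\rightharpoonup0$ in $L^2L^2$, it remains to show that
$$\limsup\iint\big(P_\sigma u_\sigma\cdot\nabla\varphi-\sigma\varphi|d_\sigma|\big)\le\iint Pu\cdot\nabla\varphi.\tag{18}$$

*Step 3: an identity for the flux.* This step applies both to $u_\sigma$ and to $u$, so we omit the index. Write the equation as $u'+\nabla P=F$, with $F=f-N(u)+2\mu\operatorname{div}\mathcal Eu$.

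Let $\Pi$ be the map that sends a force to its Stokes pressure. By (2), it is bounded from $\mathbf H^{-1}$ to $L^2$ and from $\mathbf L^2$ to $H^1$. Also $\Pi\nabla P=P-c$, where $c(t)$ is the mean of $P$. Define
$$\Phi=\Pi u,\qquad Q=\Pi F,\qquad w=u-\nabla\Phi .$$
Then
$$P=Q-\Phi'+c,\qquad w'=F-\nabla Q,\qquad\Delta\Phi=d .$$

Let $h_r$ be the harmonic function in the ball $B_r$ that equals $\Phi$ on $\partial B_r$. Set
$$\Xi=\eta(r)\,\partial_n(\Phi-h_r)\ \text{ on }\partial B_r,\qquad H=\frac12\int\eta(r)\int_{B_r}|\nabla h_r|^2dx\,dr .$$
By Green's formula, $\partial_n(\Phi-h_r)(x)=\int_{B_r}k_r(y,x)\,d(y)\,dy$, where $k_r$ is the Poisson kernel. This kernel is positive and has integral one in $x$. Integrating in $x$ and then in $r$, we find
$$\int_\Omega\Xi=\int_\Omega\chi d,\qquad\int_\Omega|\Xi|\le\int_\Omega\chi|d|.\tag{19}$$

Expansion in spherical harmonics gives $\|\partial_nh_r\|_{L^2(\partial B_r)}\le\|\nabla\Phi\|_{L^2(\partial B_r)}$. Hence $\Phi\mapsto\Xi$ is a bounded linear map from $H^1$ to $L^2$, and it vanishes on harmonic functions. By Dirichlet's principle, $H$ is a continuous quadratic form of $\Phi\in H^1$.

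Since $\nabla\chi=-\eta n$, the definitions and (19) give
$$-(\Phi'\nabla\Phi,\nabla\chi)=(\Phi',\Xi)+H',\qquad (cu,\nabla\chi)=-(c,\Xi).$$
We substitute $P=Q-\Phi'+c$ in the flux, use $u=w+\nabla\Phi$ in the term containing $\Phi'$, and integrate by parts in time. The result is
$$\iint Pu\cdot\nabla\varphi=\mathcal F+\int\zeta\,(Q-P,\Xi)\,dt,\tag{20}$$
where
$$\mathcal F=\int\Big\{\zeta\big[(Qu,\nabla\chi)+\langle F-\nabla Q,\Phi\nabla\chi\rangle\big]+\zeta'\big[(\Phi w,\nabla\chi)-H\big]\Big\}dt .$$
Mollification in time justifies these operations, because $\Phi\in L^\infty H^1$, $\Phi'\in L^{4/3}L^2$, $w\in L^\infty\mathbf L^2$ and $w'\in L^{4/3}\mathbf H^{-1}$.

*Step 4: the limit.* By Step 1, $F_\sigma\rightharpoonup F$ in $L^{4/3}\mathbf H^{-1}$ and $Q_\sigma\rightharpoonup Q$ in $L^{4/3}L^2$. Moreover $\Phi_\sigma\to\Phi$ in $L^4H^1$, and $u_\sigma$ and $w_\sigma$ converge in $L^4\mathbf L^2$. Thus $\mathcal F_\sigma\to\mathcal F$.

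The limit $\Phi$ is harmonic. Hence $\Xi=0$ and $\Xi_\sigma\to0$ in $L^4L^2$, so $\int\zeta\,(Q_\sigma,\Xi_\sigma)\,dt\to0$. Finally, (5) and (19) give
$$|(P_\sigma,\Xi_\sigma)|\le\sigma\int_\Omega\chi|d_\sigma| .$$
Inserting these facts in (20) proves (18). ∎

**Remark 3.** The exponent $1/2$ in Theorem 2 is the one in Leray's bound on singular times [18]. We do not claim that the number of exceptional intervals is attained, or that the limit in Theorem 4 is unique.

## 6. Appendix

*Proof of Lemma 2.* We take $t_0=0$. Let $W_k$, $k\ge2$, be increasing finite-dimensional subspaces of $\mathbf H_0^1$ that contain $u_0$ and have dense union. For (B), use $V$ in place of $\mathbf H_0^1$.

The functional $j=J_\sigma-\mu\|\mathcal E\cdot\|^2$ is convex, even and Lipschitz, with $j(0)=0$. We mollify it on $W_k$ with an even kernel and subtract the value at zero. This gives a smooth convex $j_k\ge0$ with $j_k(0)=0$ and $|j_k-j|\le1/k$ on $W_k$. Put $J_k=\mu\|\mathcal E\cdot\|^2+j_k$.

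The system
$$(u_k'+N(u_k)-f,v)+DJ_k(u_k)v=0\quad\forall v\in W_k,\qquad u_k(0)=u_0,$$
has a $C^2$ solution in $W_k$, which is global by the energy estimate. Set
$$A=1+J_k(u_k),\qquad X=\|u_k'\|^2,\qquad D=\|\nabla u_k'\|^2 .$$
Then $\|\nabla u_k\|+\|u_k\|_6\le CA^{1/2}$ and $\|u_k'\|_3\le CX^{1/4}D^{1/4}$. Testing with $u_k'$ gives
$$A'+X\le CX^{1/2}+CAX^{1/4}D^{1/4}.$$

Next we differentiate the system in time and test with $u_k'$. The Hessian of $j_k$ is nonnegative, and $(\operatorname{curl}u_k\times u_k')\cdot u_k'=0$. Hence
$$\tfrac12X'+\mu D\le CD^{1/2}+CA^{1/2}X^{1/4}D^{3/4},$$
and so
$$X'+\mu D\le C+CA^2X.\tag{21}$$

Let $Y=A+tX/2$. For any $\epsilon>0$, Young's inequality gives $AX^{1/4}D^{1/4}\le\epsilon(X+tD)+C_\epsilon t^{-1/2}A^2$. Therefore, for $0<t\le1$,
$$Y'+\tfrac14X+\tfrac\mu4tD\le C\big(Y^3+t^{-1/2}Y^2\big).$$
We have $Y(0)\le\frac32A_0$. As long as $Y\le2A_0$ and $t\le\kappa A_0^{-2}$, the integral of the right side is at most $C(\kappa+\kappa^{1/2})A_0$. We choose $\kappa$ so that this is at most $A_0/4$. By continuity, $Y\le2A_0$ on $I$, and $\int_I(X+tD)\,dt\le CA_0$.

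Along a subsequence, $u_k\to u$ weakly-$*$ in $L^\infty\mathbf H_0^1$, weakly in $H^1\mathbf L^2$, and strongly in $C(I;\mathbf L^4)$. Hence $N(u_k)\rightharpoonup N(u)$ in $L^2\mathbf L^{4/3}$. For $v\in L^2(I;W_l)$ and $k\ge l$, convexity gives
$$\int_I\big[(u_k'+N(u_k)-f,v-u_k)+J_k(v)-J_k(u_k)\big]dt\ge0 .$$
By lower semicontinuity and density, the same inequality holds for $u$ and $J_\sigma$, for all $v\in L^2(I;\mathbf H_0^1)$. Localizing in time gives (EP), and (9) follows by lower semicontinuity. ∎

*Proof of Lemma 4.* We use a classical fact [14, 23]. A strong Navier–Stokes solution with initial value in $V\cap\mathbf H^2$ and force in $C^1\mathbf L^2$ belongs to $C\mathbf H^2$. Its derivative $z=v'$ belongs to $C\mathbf L^2\cap L^2V$, starts from $z_0$, and solves the unsteady Stokes system with force
$$\Gamma=f'-\operatorname{curl}z\times v-\operatorname{curl}v\times z .$$

As in (21), $\frac d{dt}\|z\|^2\le C+CL\|z\|^2$, so $\|z\|\le CL^{3/4}$. At almost every time, $(v,q)$ is the Stokes solution with force $F=f-z-N(v)$. Since $\|N(v)\|\le C\|\nabla v\|^{3/2}\|v\|_{H^2}^{1/2}$, estimate (2) gives
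$$\|v\|_{H^2}+\|F\|\le CL^{3/4}.$$
By Agmon's inequality and interpolation, $\|v\|_\infty+\|\nabla v\|_3\le CL^{1/2}$.

It follows that $\|\Gamma\|\le C+CL^{1/2}\|\nabla z\|$, and in particular $\Gamma\in L^2\mathbf L^2$. Since $z_0\in V$, the linear theory gives $z\in C([t_1,t_2];V)$ and
$$\mu\frac d{dt}\|\nabla z\|^2\le\|\Gamma\|^2\le C+CL\|\nabla z\|^2 .$$
Thus $\|\nabla z\|\le C(1+\|\nabla z_0\|)$. Finally,
$$\|F\|_6\le C\big(1+\|\nabla z\|+\|v\|_\infty\|v\|_{H^2}\big)\le C\big(L^{5/4}+\|\nabla z_0\|\big),$$
and the last estimate in (3) completes the proof. ∎

## References

[1] K. M. Adeyemo, M. Majdoub and S. Pal, *Penalized hyperviscous Navier–Stokes flows: well-posedness, incompressible limit and sharp decay*, arXiv:2607.10657.

[2] L. C. Berselli and G. P. Galdi, *Regularity criteria involving the pressure for the weak solutions to the Navier–Stokes equations*, Proc. Amer. Math. Soc., 130 (2002) 3585–3595.

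[3] J. Blechta, J. Málek and K. R. Rajagopal, *On the classification of incompressible fluids and a mathematical analysis of the equations that govern their motion*, SIAM J. Math. Anal., 52 (2020) 1232–1289.

[4] A. Briani, A. Chambolle, M. Novaga and G. Orlandi, *On the gradient flow of a one-homogeneous functional*, arXiv:1109.6765.

[5] L. Caffarelli, R. Kohn and L. Nirenberg, *Partial regularity of suitable weak solutions of the Navier–Stokes equations*, Comm. Pure Appl. Math., 35 (1982) 771–831.

[6] T. Caraballo, J. Real and P. E. Kloeden, *Unique strong solutions and V-attractors of a three dimensional system of globally modified Navier–Stokes equations*, Adv. Nonlinear Stud., 6 (2006) 411–436.

[7] G. Duvaut and J.-L. Lions, *Inequalities in Mechanics and Physics*, Springer, 1976.

[8] C. Foias, C. Guillopé and R. Temam, *New a priori estimates for Navier–Stokes equations in dimension 3*, Comm. Partial Differential Equations, 6 (1981) 329–359.

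[9] G. P. Galdi, *An Introduction to the Mathematical Theory of the Navier–Stokes Equations: Steady-State Problems*, 2nd ed., Springer, 2011.

[10] M. Giaquinta and L. Martinazzi, *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*, 2nd ed., Edizioni della Normale, 2012.

[11] Y. Giga and H. Sohr, *Abstract $L^p$ estimates for the Cauchy problem with applications to the Navier–Stokes equations in exterior domains*, J. Funct. Anal., 102 (1991) 72–94.

[12] S. González-Andrade, S. López-Ordóñez and P. Merino, *Nonsmooth exact penalization second-order methods for incompressible Bingham flows*, arXiv:2010.00621.

[13] P. Hansbo and M. G. Larson, *Structure-preserving augmented Lagrangian finite element methods for cavitation in Reynolds and Stokes flows*, arXiv:2609.15223.

[14] J. G. Heywood and R. Rannacher, *Finite element approximation of the nonstationary Navier–Stokes problem. I*, SIAM J. Numer. Anal., 19 (1982) 275–311.

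[15] D. Hoff, *Global solutions of the Navier–Stokes equations for multidimensional compressible flow with discontinuous initial data*, J. Differential Equations, 120 (1995) 215–254.

[16] A. A. Kiselev and O. A. Ladyzhenskaya, *On the existence and uniqueness of the solution of the nonstationary problem for a viscous incompressible fluid*, Izv. Akad. Nauk SSSR Ser. Mat., 21 (1957) 655–680.

[17] A. Larios, *Burgers equation with a twist: a study on rotational-form equations*, arXiv:2510.02761.

[18] J. Leray, *Sur le mouvement d'un liquide visqueux emplissant l'espace*, Acta Math., 63 (1934) 193–248.

[19] OpenAI, *Finite time blowup for Navier–Stokes*, preprint, 2026.

[20] P. Plecháč and V. Šverák, *Singular and regular solutions of a nonlinear parabolic system*, Nonlinearity, 16 (2003) 2083–2097.

[21] G. Seregin and V. Šverák, *Navier–Stokes equations with lower bounds on the pressure*, Arch. Ration. Mech. Anal., 163 (2002) 65–86.

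[22] R. Temam, *Une méthode d'approximation de la solution des équations de Navier–Stokes*, Bull. Soc. Math. France, 96 (1968) 115–152.

[23] R. Temam, *Behaviour at time $t=0$ of the solutions of semi-linear evolution equations*, J. Differential Equations, 43 (1982) 73–92.

[24] J. Wolf, *On the local pressure of the Navier–Stokes equations and related systems*, Adv. Differential Equations, 22 (2017) 305–338.
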